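\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Err}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{The price of dependence in active subspace methods:\\ a quasi-optimal tensor metric and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active subspace methods replace the inputs of a model by a few linear combinations. We determine how close an efficient method can come to the best such combinations when the inputs are not independent. The answer is governed by a condition number $\kappa$ of the input law, which equals one for every non-degenerate Gaussian law. We construct a tensor metric whose leading eigenvectors give at most $2k$ active variables, with a mean squared error at most $O(\kappa)$ times that of the best $k$ variables. This holds for every square-integrable model. For smooth models, the metric is computed in polynomial time from a dimension-free number of gradient evaluations. Conversely, it is NP-hard to improve on the factor $\kappa$ by more than a constant. This remains true if any fixed multiple of $k$ variables is allowed, the model is a sum of squares of inputs, and the inputs are uncorrelated and strongly log-concave.

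\medskip
\noindent\textbf{Keywords:} active subspaces, dependent variables, ridge approximation, tensor metric, hardness of approximation.\\
\textbf{MSC:} 41A63, 26D10, 65C05, 68Q17.
\end{abstract}

\section{Introduction}

Given a model $f$ and random inputs $X\in\R^d$, one wants a small subspace $V$ such that the projection of $X$ on $V$ explains most of the variance of $f(X)$. The active subspace method \cite{CDW} uses the leading eigenvectors of $C=\E[\nabla f\,\nabla f^T]$. Poincar\'e inequalities bound its error from above \cite{CDW,ZCPM,PWW}, and for Gaussian inputs the subspace is nearly stationary for the error \cite{CEHW}. These results do not compare the error with the smallest possible one.

Lamboni and Kucherenko \cite{LK} argue that the method should take the dependence between inputs into account. They replace $\nabla f$ by a gradient taken in a tensor metric derived from the input law, which gives a matrix $C'$. They also introduce a matrix $\mathsf K$ of sensitivity functionals, aimed at reducing variance and at non-smooth models. In their experiments, neither the derivative-based nor the sensitivity-based approach is always the better one, and they observe that other metrics could be used.

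A small example shows that the choice matters. Let $f(x)=x_1$, with two standard Gaussian inputs of correlation $\rho$. One variable explains all the variance, yet the leading direction of $C'$ leaves a fraction $4\rho^2/(1+3\rho^2)$ unexplained (Section \ref{sec:ill}). This raises two questions.
\begin{itemize}
\item Is there a metric that gives nearly the best active variables for every model, smooth or not?
\item How much accuracy must an efficient method lose because the inputs are dependent?
\end{itemize}

We answer both in terms of a condition number $\kappa$ of the input law. Our first result is a metric that depends on the law and on the model, and solves a fixed-point equation. It gives at most $2k$ variables whose error is $O(\kappa)$ times the best error with $k$ variables (Theorems \ref{th:metric} and \ref{th:algo}). Our second and main result is that the factor $\kappa$ is optimal up to a constant among all polynomial-time methods, unless NP is easy (Theorem \ref{th:hard} and Corollary \ref{cor:hard}). In particular, no efficiently computable dependent gradient or sensitivity functional is quasi-optimal for all log-concave inputs. The reason is that log-concave laws can simulate any Gaussian variable selection problem, in such a way that linear combinations of inputs are of no help (Theorem \ref{th:embed}).

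The closest guarantees come from learning theory. For Gaussian inputs, the query algorithm of \cite{DKKTZ} reduces to a subspace whose dimension is polynomial in $k$, in a regularity bound and in the inverse of an additive error. For log-concave inputs, \cite{DKM} learns low-dimensional classifiers within a constant factor from random samples, in time $d^{\,c}$ with $c$ depending on $k$. We know of no earlier quasi-optimality theorem for the ridge subspace under non-Gaussian dependent inputs, and of no lower bound caused by dependence.

Several ingredients are borrowed. Updating a metric from gradient outer products goes back to \cite{HJPS}; see also \cite{RBPB,KHTM}. Our fixed-point equation resembles regularized Tyler estimation \cite{CWH}. Finite-difference and mollified versions of $C$ appear in \cite{YO,VPZ}. Measuring derivatives in a negative norm is the idea behind the Ne\v{c}as inequality \cite{Necas} and the Helffer--Sj\"ostrand formula \cite{HS}. Our gadget for variable selection adapts the reductions from label cover to sparse linear systems of \cite{ABSS,AK}; see also \cite{FKT}.

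Section \ref{sec:pre} sets out the assumptions. Section \ref{sec:metric} constructs the metric and computes it, and Section \ref{sec:lower} gives the lower bound. Examples and conclusions follow in Sections \ref{sec:ill} and \ref{sec:con}. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

The inputs $X$ have law $\mu=e^{-U}dx$, with $U\in C^\infty(\R^d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu)$, and $W^{1,2}$ for the associated Sobolev space. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\subsection{Ridge approximation with non-independent variables}

Let $P_V$ be the orthogonal projection on a subspace $V$, and $P_V^\perp=I-P_V$. The error of $V$ and the best error with $k$ variables are
$$
\Err_f(V):=\E\big[\Var(f(X)\mid P_VX)\big],\qquad \Err^*_k:=\inf_{\dim V\le k}\Err_f(V).
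$$
Thus $\Err_f(V)^{1/2}$ is the $L^2(\mu)$ distance from $f$ to the functions of $P_Vx$. The problem is invariant under linear changes of the inputs. It is therefore enough that the following assumptions hold in some known linear coordinates.

\medskip\noindent\textbf{Assumption (A1).} There is $\kappa\ge1$ such that $-\kappa I\preceq\nabla^2U\preceq\kappa I$.

\smallskip\noindent\textbf{Assumption (A2).} $\Err_g(V)\le\E|P_V^\perp\nabla g|^2$ for every subspace $V$ and every $g\in W^{1,2}$.
\medskip

Assumption (A2) is the subspace Poincar\'e inequality on which derivative-based bounds rest, with its constant scaled to one. Both assumptions hold when $I\preceq\nabla^2U\preceq\kappa I$, by the Brascamp--Lieb inequality on each slice. So every non-degenerate Gaussian law has $\kappa=1$ after whitening. Log-concavity is not required. If such a potential is perturbed by a function with oscillation at most $\omega$ and Hessian norm at most $\beta$, the Holley--Stroock argument gives the constant $e^\omega(\kappa+\beta)$ after rescaling. See \cite{BGL} for both facts.

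\subsection{Integration by parts}

For a vector field $\xi$ with Jacobian $D\xi$, put $\delta\xi:=\xi\cdot\nabla U-\dv\xi$. Then $\E[g\,\delta\xi]=\E[\xi\cdot\nabla g]$ whenever boundary terms vanish.

\begin{lemma}\label{lem:ibp}
Let $\xi$ be smooth and compactly supported. Then
\begin{equation}\label{eq:boch}
\E(\delta\xi)^2=\E\big[\xi^T\nabla^2U\,\xi+\tr\big((D\xi)^2\big)\big].
\end{equation}
If $\xi$ takes its values in $V^\perp$, then $\E[g\,\delta\xi]=0$ for every $g\in L^2(\mu)$ that depends only on $P_Vx$. Both statements also hold for linear $\xi$ when $U$ is strongly convex with bounded Hessian.
\end{lemma}

\begin{proof}
We have
$$
\E(\delta\xi)^2=\E[\xi\cdot\nabla\delta\xi]=\E\big[\xi^T\nabla^2U\xi+(D\xi\,\xi)\cdot\nabla U-\xi\cdot\nabla\dv\xi\big].
$$
The middle term has expectation $\E\dv(D\xi\,\xi)=\E[\xi\cdot\nabla\dv\xi+\tr((D\xi)^2)]$, which gives \eqref{eq:boch}. If $\xi\in V^\perp$, then $e^{-U}\delta\xi=-\dv(e^{-U}\xi)$ is a divergence along each slice parallel to $V^\perp$, so it integrates to zero there. In the linear case, Gaussian decay removes the boundary terms.
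\end{proof}

\section{Active subspaces based on an adaptive tensor metric}\label{sec:metric}

Throughout this section (A1) and (A2) hold. A metric is a matrix $H\succ0$. It defines a norm on $C_c^\infty$ by $\|\phi\|_H^2:=\E\phi^2+\E[\nabla\phi^TH^{-1}\nabla\phi]$.

\begin{defi}
For $f\in L^2(\mu)$, the sensitivity matrix $M_f(H)$ is given by
\begin{equation}\label{eq:M}
a^TM_f(H)\,a:=\sup_{\phi\in C_c^\infty}\big\{2\,\E[f\,\delta(a\phi)]-\|\phi\|_H^2\big\},\qquad a\in\R^d .
\end{equation}
Its normalized version is $N_f(H):=H^{-1/2}M_f(H)H^{-1/2}$.
\end{defi}

By \eqref{eq:boch}, $\|\delta(a\phi)\|_2^2\le\kappa|a|^2\E\phi^2+\E(a\cdot\nabla\phi)^2$. So $\phi\mapsto\E[f\,\delta(a\phi)]$ is a bounded functional, linear in $a$, and \eqref{eq:M} is its squared dual norm. Hence $M_f(H)$ is a well-defined positive semi-definite matrix. No derivative of $f$ is involved.

\begin{lemma}\label{lem:M}
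Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $N_f(H)$.
\begin{itemize}
\item[(i)] If $H\preceq H'$, then $M_f(H)\preceq M_f(H')$. If $s\ge1$, then $M_f(sH)\preceq sM_f(H)$. If $f\in W^{1,2}$, then $M_f(H)\preceq\E[\nabla f\,\nabla f^T]$.
\item[(ii)] If $H\succeq\kappa I$, then $\sum_{j>k}\gamma_j\le\Err_k^*$ for every $k\ge0$.
\item[(iii)] If $H\succeq\kappa I$ and $P_V^\perp\preceq hH^{-1}$, then $\Err_f(V)\le(1+2h)\sum_j\gamma_j$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:M}.
\end{proof}

Part (ii) turns every metric $H\succeq\kappa I$ into a lower bound on the error of \emph{all} $k$-dimensional subspaces. To bring it close to the upper bound (iii), we choose $H$ so that no $\gamma_j$ is large. For $\lambda>0$, set
$$
\Theta(H):=\kappa I+\lambda^{-1}M_f(H).
$$

\begin{prop}\label{prop:fix}
For every $f\in L^2(\mu)$ and $\lambda>0$, the map $\Theta$ has a unique fixed point $H_\lambda$. With $e(H):=\|H_\lambda^{-1/2}HH_\lambda^{-1/2}-I\|$, every metric $H$ satisfies
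\begin{equation}\label{eq:contr}
e(\Theta(H))\le\big(1-\kappa/\|H_\lambda\|\big)\,e(H).
\end{equation}
\end{prop}

\begin{proof}
See Appendix \ref{app:M}.
\end{proof}

\begin{theorem}\label{th:metric}
Let $f\in L^2(\mu)$ and $\lambda>0$. Let $\widehat H$ be a metric with $e(\widehat H)\le1/5$, for instance $H_\lambda$ itself. Let $V$ be spanned by the eigenvectors of $\widehat H$ whose eigenvalues exceed $3\kappa$. Then, for all $k\ge0$,
$$
\dim V\le k+\frac{2\Err^*_k}{\lambda},\qquad \Err_f(V)\le9\kappa\,(k\lambda+\Err^*_k).
$$
In particular, if $k\ge1$ and $\lambda=2\Err_k^*/k$, then $\dim V\le2k$ and $\Err_f(V)\le27\kappa\,\Err_k^*$.
\end{theorem}

\begin{proof}
Let $h_1\ge\dots\ge h_d\ge\kappa$ be the eigenvalues of $H_\lambda$. Since $M_f(H_\lambda)=\lambda(H_\lambda-\kappa I)$, the eigenvalues of $N_f(H_\lambda)$ are $\gamma_j=\lambda(1-\kappa/h_j)<\lambda$. Lemma \ref{lem:M}(ii) then gives $\sum_j\gamma_j\le k\lambda+\Err^*_k$.

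From $\widehat H\succeq\frac45H_\lambda$ we get $P_V^\perp\preceq3\kappa\widehat H^{-1}\preceq\frac{15}4\kappa H_\lambda^{-1}$. The error bound follows from Lemma \ref{lem:M}(iii).

From $\widehat H\preceq\frac65H_\lambda$, every $j\le\dim V$ has $h_j>\frac52\kappa$, and so $\gamma_j>\lambda/2$. By Lemma \ref{lem:M}(ii), at most $2\Err_k^*/\lambda$ of these indices exceed $k$.
\end{proof}

\begin{rem}
Suppose that $U$ is even in each input and that $f$ is even or odd in each input. By uniqueness, $H_\lambda$ commutes with the coordinate reflections, so it is diagonal. The method then selects original inputs, with the same guarantee on the variance.
\end{rem}

\subsection{Computation of the active variables}

Let $\cL_H\phi:=\delta(H^{-1}\nabla\phi)$. This non-negative operator is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{BGL}, and $-\cL_H$ generates the diffusion
$$
dX_t=-H^{-1}\nabla U(X_t)\,dt+\sqrt2\,H^{-1/2}dB_t .
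$$
For $f\in W^{1,2}$, the supremum in \eqref{eq:M} equals $\langle\partial_af,(1+\cL_H)^{-1}\partial_af\rangle$. Therefore
\begin{equation}\label{eq:pair}
M_f(H)=\E\big[\nabla f(X_0)\,\nabla f(X_\tau)^T\big],
\end{equation}
where $X_0\sim\mu$ and $\tau$ is an independent exponential time of mean one. This is the usual matrix $C$ with its two gradients taken at different points. We iterate $\Theta$ from $\kappa I$, estimating \eqref{eq:pair} by Monte Carlo at each step.

\begin{theorem}\label{th:algo}
Let $f\in W^{1,2}$. Suppose that one can sample from $\mu$, evaluate $\nabla U$, and obtain independent unbiased estimates $\widehat{\nabla f}(x)$ with $\E|\widehat{\nabla f}(X)|^4\le L^4$. Given $1\le k\le\ell$ and $\eps>0$, one can compute, with probability at least $0.9$, a subspace $V$ such that
$$
\dim V\le\ell,\qquad \Err_f(V)\le9\kappa\Big(1+\frac{4k}{\ell+1-k}\Big)\Err_k^*+\eps .
$$
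With $r_0:=1+9\kappa kL^2/\eps$, this takes $O(r_0^7)$ gradient estimates, whatever $d$ is. The expected number of other operations is polynomial in $d$ and $r_0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:algo}.
\end{proof}

Taking $\ell=2k$ gives the factor $45\kappa$. Taking $\ell=k$ gives exactly $k$ variables, with the factor $9\kappa(4k+1)$.

\begin{rem}
If $|f|\le1$ and $f$ is not smooth, apply Theorem \ref{th:algo} to $f_s(x):=\E f(x+sZ)$, with $Z$ standard Gaussian. The two-run estimate $[f(x+sZ)-f(x-sZ)]Z/(2s)$ of $\nabla f_s(x)$ is unbiased, and $L^4=3d^2/s^4$ is admissible. Replacing $f$ by $f_s$ changes each $\Err_f(V)^{1/2}$ by at most $\|f-f_s\|_2$.
\end{rem}

\section{A matching lower bound}\label{sec:lower}

\subsection{Log-concave inputs that simulate variable selection}

For correlated Gaussian inputs, a linear model is explained by one linear combination, although finding a small \emph{subset} of inputs that explains it may be hard. We now build inputs for which linear combinations lose this advantage. Each Gaussian variable is hidden in the norm of a large block of inputs, so it can be read only by observing most of that block.

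Let $K\ge1$ and $0\preceq Q\preceq KI_n$. Put $\Sigma:=(I+Q)^{-1}$, let $G\sim\mathcal N(0,\Sigma)$, and take $c\in\R^n$ with $c^T\Sigma c=1$. Split $x\in\R^{nm}$ into blocks $x^{(1)},\dots,x^{(n)}\in\R^m$, and let $P_i$ be the projection on block $i$. Define
$$
q_i(x):=\frac{|x^{(i)}|^2-m}{\sqrt{2m}},\qquad h_i(x):=2\sqrt{m+|x^{(i)}|^2}-2\sqrt{2m},
$$
$$
\Psi(z):=\sqrt{m+\sqrt m\,z^TQz}-\sqrt m,\qquad z\in\R^n .
$$
The input law and the model are
\begin{equation}\label{eq:law}
U(x):=\tfrac12|x|^2+\Psi(h(x))+\text{const},\qquad f(x):=c^Tq(x).
\end{equation}

\begin{theorem}\label{th:embed}
There is an absolute constant $C_1$ such that the following holds for $\eps\in(0,1)$ and $m\ge C_1(nK/\eps)^{C_1}$.
\begin{itemize}
\item[(i)] The inputs are uncorrelated, $\frac12I\preceq\nabla^2U\preceq(\frac32+4K)I$, and $|\Var f-1|\le\eps$.
\item[(ii)] For $S\subseteq\{1,\dots,n\}$, the span $V_S$ of the blocks in $S$ satisfies
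$$
\Err_f(V_S)\le\Var(c^TG\mid G_S)+\eps .
$$
\item[(iii)] Let $V$ be any subspace and $\eta\in(0,\frac12]$. The set $S:=\{i:\tr(P_iP_V)>\eta m\}$ has at most $\dim V/(\eta m)$ elements, and
$$
\Err_f(V)\ge(1-\eta)\Var(c^TG\mid G_S)-\eps .
$$
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:embed}.
\end{proof}

After division of the inputs by $\sqrt2$, this law satisfies (A1) and (A2) with the constant $11K$. The proof also shows that its relative entropy with respect to independent standard Gaussian inputs is at most $2nK$, however large $m$ is.

\subsection{Hardness of finding active variables}

\begin{theorem}\label{th:hard}
There is an absolute constant $C_0$ with the following property. Let $\sigma\ge2$ and $\kappa\ge\sigma^{C_0}$ be integers. In deterministic time $n_0^{O(\log\sigma)}\kappa^{O(1)}$, a 3SAT formula of size $n_0$ can be turned into an integer $k$, a model $f(x)=\sum_{j\in J}x_j^2$, and an explicit law of uncorrelated inputs with $I\preceq\nabla^2U\preceq\kappa I$, such that:
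\begin{itemize}
\item[(i)] if the formula is satisfiable, some $k$ original inputs have error at most $(\sigma^{C_0}/\kappa)\Var f$;
\item[(ii)] if it is not, every subspace of dimension at most $\sigma k$ has error at least $(1-1/\sigma)\Var f$.
\end{itemize}
Moreover, there is a polynomial-time test on subspaces of dimension at most $\sigma k$, given by a rational basis. It rejects all of them if the formula is unsatisfiable, and accepts any whose error is below $(1-1/\sigma)\Var f$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider randomized polynomial-time methods that succeed with probability $2/3$ on the instances of Theorem \ref{th:hard}.
\begin{itemize}
\item[(i)] Fix $\sigma\ge2$ and $\kappa\ge\sigma^{C_0}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such method guarantees
$$
\dim V\le\sigma k,\qquad\Err_f(V)\le\frac{\kappa}{4\sigma^{C_0}}\,\Err_k^*+\frac18\Var f .
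$$
\item[(ii)] Let $\kappa$ be unrestricted, and fix $\theta\in(0,1)$. There is an absolute $c'>0$ for which the following holds, unless NP has randomized quasi-polynomial algorithms. Even if some $k$ inputs explain a fraction $1-d^{-c'}$ of the variance, no such method finds $k\,2^{(\log d)^{1-\theta}}$ linear combinations that explain more than half of it.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For a satisfiable formula, the output would have error at most $\frac38\Var f$, so the test would accept it. For an unsatisfiable formula the test always rejects. This decides 3SAT.

(ii) Take $\sigma=2^{\lceil(\log n_0)^A\rceil}$ with $A/(A+1)>1-\theta$, and $\kappa=\sigma^{C_0}n_0^{\log_2\sigma}$. Then $d\le n_0^{O(\log\sigma)}$, which is quasi-polynomial. Hence $\sigma^{C_0}/\kappa\le d^{-c'}$, and $\sigma\ge2^{(\log d)^{1-\theta}}$ for large $n_0$. Apply the test as before.
\end{proof}

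These laws can be sampled in polynomial time, to any inverse polynomial accuracy in total variation \cite{Dal}. So Theorem \ref{th:algo} applies to them. With $2k$ variables, the best approximation factor attainable in polynomial time thus lies between $\kappa/(4\cdot2^{C_0})$ and $45\kappa$.

\section{Illustrations}\label{sec:ill}

\subsection{Two correlated Gaussian inputs}

Let $f(x)=x_1$, with unit variances and correlation $0<|\rho|<1$, so that $\Err_1^*=0$. The leading direction of $C'$ is $w=(1+\rho^2,-2\rho)^T$ \cite{LK}. We have
$$
\operatorname{Cov}(w^TX,X_1)=1-\rho^2,\qquad\Var(w^TX)=(1-\rho^2)(1+3\rho^2),
$$
so its error is $4\rho^2/(1+3\rho^2)$. The matrix $\mathsf K$ of \cite{LK} has off-diagonal entry $\rho^2$, so its leading direction also has positive error.

In whitened coordinates, $f$ is linear with a unit gradient $a$, and $H_\lambda=I+aa^T/\lambda$. For $\lambda<1/2$ our method returns exactly $X_1$.

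\subsection{A product of independent Gaussian inputs}

The model $f(x)=\prod_{j=1}^dx_j$ is a motivating example in \cite{LK}. Its partial derivatives are orthonormal eigenfunctions of $\cL_I$ with eigenvalue $d-1$, so $N_f(I)=I/d$. Lemma \ref{lem:M}(ii) gives $\Err^*_k\ge1-k/d$. No method can find a few good active variables here, and the sensitivity matrix certifies this.

\subsection{Active variables on which the model does not depend}

Let $G_1,\dots,G_n,Z$ be independent standard Gaussian variables, and let $0<\nu\le1/4$. Put $G_0:=n^{-1/2}\sum_{i\ge1}G_i+\nu Z$. Apply Theorem \ref{th:embed} to $(G_0,\dots,G_n)/\sqrt3$, with target $n^{-1/2}\sum_{i\ge1}G_i$, $K=9/\nu^2$ and $\eps=\nu^2$. Then $\kappa\le99/\nu^2$.

The model is constant along block $0$, yet the $m$ inputs of that block have error at most $2\nu^2$. By part (iii) with $\eta=1/4$, every subspace orthogonal to block $0$ and of dimension at most $nm/16$ has error at least $1/2$. So any method that returns only directions along which $f$ varies loses a factor of order $\kappa$, with no complexity assumption. Theorem \ref{th:hard} shows that an efficient search among the other directions cannot avoid this loss in general.

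\section{Conclusion}\label{sec:con}

For inputs with condition number $\kappa$, a self-consistent tensor metric gives active variables that are optimal within a factor $O(\kappa)$, for every square-integrable model. The same matrices give lower bounds on the error of all ridge approximations. Under the standard assumption that NP is hard, no efficient method improves on the order $\kappa$, even for sums of squares of uncorrelated, strongly log-concave inputs.

The lower bound is a worst-case statement over laws with a given $\kappa$, so particular families may be easier. The upper bound requires a smooth positive density and does not cover bounded supports. We have not optimized the constants. It remains open how many extra variables are needed to replace the factor $\kappa$ by a constant; Theorem \ref{th:hard} shows that a factor $\kappa^{\Omega(1)}$ is necessary.

\appendix

\section{Proofs of Lemma \ref{lem:M} and Proposition \ref{prop:fix}}\label{app:M}

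\paragraph{Lemma \ref{lem:M}(i).}
We have $\|\phi\|_{H'}\le\|\phi\|_H$, $\|\phi\|^2_{sH}\ge\|\phi\|_H^2/s$ and $\|\phi\|_H\ge\|\phi\|_2$. Dual norms reverse these inequalities. For the last claim, use $\E[f\,\delta(a\phi)]=\E[\phi\,\partial_af]$.

\paragraph{A trace formula.}
Let $T_f$ map $a\in\R^d$ to the functional $\phi\mapsto\E[f\,\delta(\phi H^{-1/2}a)]$, in the Hilbert space dual to $\|\cdot\|_H$. Then $N_f(H)=T_f^*T_f$, and $T_f$ is linear in $f$. Apply \eqref{eq:M} to each column of $H^{-1/2}$, with test functions $\phi_1,\dots,\phi_d$, and set $\xi:=H^{-1/2}(\phi_1,\dots,\phi_d)^T$. Summing gives
\begin{equation}\label{eq:trace}
\tr N_f(H)=\sup_\xi\Big\{2\langle f,\delta\xi\rangle-\E[\xi^TH\xi]-\E\|A_\xi\|_F^2\Big\},\qquad A_\xi:=H^{1/2}D\xi\,H^{-1/2},
\end{equation}
where $\xi$ ranges over smooth compactly supported fields.

\paragraph{Lemma \ref{lem:M}(ii).}
We have $\nabla^2U\preceq H$ and $\tr((D\xi)^2)=\tr(A_\xi^2)\le\|A_\xi\|_F^2$. By \eqref{eq:boch}, the two subtracted terms in \eqref{eq:trace} add up to at least $\|\delta\xi\|_2^2$. Hence the Hilbert--Schmidt norm of $T_f$ satisfies
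\begin{equation}\label{eq:HS}
\|T_f\|_{HS}^2=\tr N_f(H)\le\|f\|_2^2 .
\end{equation}
Let $g\in L^2(\mu)$ depend only on $P_Wx$, with $\dim W\le k$. By Lemma \ref{lem:ibp}, $T_g$ vanishes on $H^{1/2}W^\perp$, so it has rank at most $k$. The Eckart--Young theorem and \eqref{eq:HS} give
$$
\sum_{j>k}\gamma_j\le\|T_f-T_g\|^2_{HS}\le\|f-g\|_2^2 .
$$
Take the infimum over $g$ and $W$.

\paragraph{Lemma \ref{lem:M}(iii).}
Write $\cL=\cL_H$, and take $\xi=H^{-1}\nabla\phi$ in \eqref{eq:trace}. Then $\delta\xi=\cL\phi$ and $\E[\xi^TH\xi]=\langle\phi,\cL\phi\rangle$. The matrix $A_\xi$ is symmetric, so $\|A_\xi\|_F^2=\tr((D\xi)^2)$. By \eqref{eq:boch} and $\nabla^2U\succeq-H$, we get $\E\|A_\xi\|_F^2\le\|\cL\phi\|_2^2+\langle\phi,\cL\phi\rangle$. Thus
$$
\tr N_f(H)\ge2\langle f,\cL\phi\rangle-2\langle\phi,\cL\phi\rangle-\|\cL\phi\|_2^2 .
$$
This extends to the domain of $\cL$, because $C_c^\infty$ is a core. Choose $\phi=(2+\cL)^{-1}f$ and put $g:=2\phi$, so that $f-g=\cL\phi$. We obtain
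$$
\tr N_f(H)\ge\|f-g\|_2^2+\tfrac12\langle g,\cL g\rangle .
$$
By (A2), $\Err_g(V)\le h\,\E[\nabla g^TH^{-1}\nabla g]=h\langle g,\cL g\rangle$. The triangle and Cauchy--Schwarz inequalities now give
$$
\Err_f(V)\le\big(\|f-g\|_2+\Err_g(V)^{1/2}\big)^2\le(1+2h)\tr N_f(H).\qquad\square
$$

\paragraph{Proposition \ref{prop:fix}.}
For $g\in C_c^\infty$ and $s\ge\kappa$, inequality \eqref{eq:HS} and Lemma \ref{lem:M}(i) give
$$
\big(\tr N_f(sI)\big)^{1/2}\le\|f-g\|_2+\big(\E|\nabla g|^2/s\big)^{1/2}.
$$
By density, $M_f(sI)/s\to0$ as $s\to\infty$. So $\Theta(sI)\preceq sI$ for some $s\ge\kappa$.

Since $\Theta$ is monotone, the sequence $H_0=\kappa I$, $H_{j+1}=\Theta(H_j)$ increases and is bounded by $sI$. Let $H_\lambda$ be its limit. For each $t>1$, eventually $H_j\preceq H_\lambda\preceq tH_j$, and then $H_{j+1}\preceq\Theta(H_\lambda)\preceq tH_{j+1}$. Hence $\Theta(H_\lambda)=H_\lambda$.

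Let $e=e(H)$. Lemma \ref{lem:M}(i) gives $(1-e)M_f(H_\lambda)\preceq M_f(H)\preceq(1+e)M_f(H_\lambda)$, the left inequality being trivial if $e\ge1$. Therefore
$$
\pm\big(\Theta(H)-H_\lambda\big)\preceq e\,(H_\lambda-\kappa I)\preceq e\,\big(1-\kappa/\|H_\lambda\|\big)H_\lambda .
$$
This is \eqref{eq:contr}, and uniqueness follows. \hfill$\square$

\section{Proof of Theorem \ref{th:algo}}\label{app:algo}

\paragraph{One value of $\lambda$.}
Put $r:=1+L^2/\lambda$. Lemma \ref{lem:M}(i) gives $\|H_\lambda\|\le\kappa r$. Start from $\widehat H_0=\kappa I$, for which $e(\widehat H_0)\le1$.

Given $\widehat H_j$, average $\widehat{\nabla f}(X_0)\widehat{\nabla f}(X_\tau)^T$ over $N$ independent pairs as in \eqref{eq:pair}. Project the average, in Frobenius norm, on the positive semi-definite cone, and call the result $\widehat M_j$. Set $\widehat H_{j+1}:=\kappa I+\widehat M_j/\lambda$.

The projection does not increase the distance to $M_f(\widehat H_j)$, so $\E\|\widehat M_j-M_f(\widehat H_j)\|_F^2\le L^4/N$. This distance therefore exceeds $\lambda/(10r)$ with probability at most $100r^4/N$. If it does not, \eqref{eq:contr} gives
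$$
e(\widehat H_{j+1})\le(1-1/r)\,e(\widehat H_j)+1/(10r).
$$
After $\lceil3r\rceil$ such steps, $e(\widehat H_j)\le\exp(-3)+1/10<1/5$. With $N=\lceil400r^5/p\rceil$, Theorem \ref{th:metric} thus applies with probability at least $1-p$, at a cost of $O(r^6/p)$ gradient estimates.

\paragraph{Choice of $\lambda$.}
Let $\lambda_0:=\eps/(9\kappa k)$. Try $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to the first value above $2L^2$, and return the first subspace of dimension at most $\ell$. There are $n_\lambda=O(1+\log r_0)$ values, and we take $p=1/(20n_\lambda)$.

By Theorem \ref{th:metric}, every $\lambda>2\Err^*_k/(\ell+1-k)$ gives dimension at most $\ell$. The last value is of this kind, since $\Err^*_k\le\Var f\le L^2$ by (A2). So the selected value is at most $\max\{\lambda_0,\,4\Err^*_k/(\ell+1-k)\}$, which gives the error bound. The total cost is $O(n_\lambda^2r_0^6)=O(r_0^7)$ gradient estimates.

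\paragraph{Simulation of the pairs.}
In the coordinates $y=H^{1/2}x$, the diffusion has drift $-\nabla\widetilde U$ with $\|\nabla^2\widetilde U\|\le1$, because $H\succeq\kappa I$. In equilibrium, $\E|\nabla\widetilde U|^2=\E\tr\nabla^2\widetilde U\le d$. So the mean squared increment over a time $s\le1$ is at most $6ds$.

Consider the Euler scheme with step $s$ and the same initial point. By Girsanov's formula, the relative entropy of the diffusion with respect to this scheme, up to time $\tau$, is at most $\frac32ds\,\E\tau\le2ds$. By Pinsker's inequality, an inverse polynomial step changes the law of the whole computation by at most $1/20$ in total variation. \hfill$\square$

\section{Proof of Theorem \ref{th:embed}}\label{app:embed}

\paragraph{The Hessian.}
The function $\Psi$ satisfies
$$
\nabla\Psi(z)=\frac{Qz}{\sqrt{1+z^TQz/\sqrt m}},\qquad|\nabla\Psi|\le\sqrt K\,m^{1/4},\qquad0\preceq\nabla^2\Psi\preceq Q,\qquad0\le\Psi\le\tfrac12z^TQz .
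$$
Each $h_i$ depends only on block $i$, with $|\nabla h_i|\le2$ and $\|\nabla^2h_i\|\le2/\sqrt m$. Hence $\|Dh\|\le2$. The formula
$$
\nabla^2U=I+Dh^T\nabla^2\Psi\,Dh+\sum_i\partial_i\Psi\,\nabla^2h_i
$$
then gives
\begin{equation}\label{eq:hess}
(1-\eps_0)I\preceq\nabla^2U\preceq(1+\eps_0)I+Dh^TQ\,Dh,\qquad\eps_0:=2\sqrt K\,m^{-1/4}.
\end{equation}
For large $C_1$ we have $\eps_0\le\frac12$, which proves the Hessian bounds in (i). In particular, $\mu$ has Poincar\'e constant at most $2$, and Lipschitz functions have Gaussian concentration under $\mu$ \cite{BGL}.

\paragraph{Moments.}
Let $\mu_0$ be the standard Gaussian law. We have $|h_i|\le2|q_i|$ and $\E_{\mu_0}q_i^2=1$. By Jensen's inequality,
$$
\mathrm{KL}(\mu\,\|\,\mu_0)=-\E_\mu\Psi(h)-\log\E_{\mu_0}e^{-\Psi(h)}\le\E_{\mu_0}\Psi(h)\le2nK .
$$
Talagrand's inequality \cite{Tal} states that $W_2(\mu,\mu_0)^2\le2\,\mathrm{KL}(\mu\,\|\,\mu_0)$. Since $h$ is $2$-Lipschitz, it follows that $(\E_\mu|h|^2)^{1/2}\le6\sqrt{nK}$. By concentration, $\|h\|_{L^p(\mu)}\le C_p\sqrt{nK}$ for all finite $p$.

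From now on, $O^*(t)$ denotes a quantity whose $L^p(\mu)$ norm is at most $C_p(nK)^Ct$ for each finite $p$, with $C$ absolute. The symbol $O^*_2(t)$ means the same for $p=2$ only. Direct computation gives
$$
q_i=h_i+\frac{h_i^2}{4\sqrt{2m}},\qquad\nabla h_i=\beta_i\nabla q_i,\qquad\beta_i:=\sqrt{\frac{2m}{m+|x^{(i)}|^2}}\le\sqrt2,\qquad|\beta_i-1|\le\frac{|h_i|}{2\sqrt m}.
$$
Consequently $q=O^*(1)$, and
\begin{equation}\label{eq:small}
q-h,\qquad\beta_i-1,\qquad\frac{|x^{(i)}|^2}{m}-1,\qquad\nabla\Psi(h)-Qq\qquad\text{are all }O^*(m^{-1/2}).
\end{equation}

The law $\mu$ is invariant under orthogonal maps of each block. So $\E X=0$ and $\E XX^T=\sum_i\rho_iP_i$, with $\rho_i=1+O^*(m^{-1/2})$. In particular, the inputs are uncorrelated. For any matrix $A$, the Poincar\'e inequality gives $\Var(X^TAX)\le8\|A\|^2\,\E|X|^2$. Therefore
\begin{equation}\label{eq:quad}
X^TAX/m=\tr A/m+O_2^*(m^{-1/2})\qquad\text{whenever }\|A\|=O^*(1).
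\end{equation}

\paragraph{The variance, and part (ii).}
Let $a^T\Sigma a\le1$, so that $|a|^2\le1+K$. Put $u:=\Sigma a$ and $\xi(x):=\sum_iu_iP_ix/\sqrt{2m}$. Then $\xi\cdot\nabla q_i=u_i|x^{(i)}|^2/m$. By \eqref{eq:small},
$$
\delta\xi=u^Tq+\nabla\Psi(h)^TDh\,\xi=u^T(I+Q)q+O^*(m^{-1/2})=a^Tq+O^*(m^{-1/2}).
$$
Since $\E\delta\xi=0$, this gives $\E[a^Tq]=O^*(m^{-1/2})$. It also gives
$$
\E(a^Tq)^2=\E\big[\xi\cdot\nabla(a^Tq)\big]+O^*(m^{-1/2})=a^T\Sigma a+O^*(m^{-1/2}).
$$
Taking $a=c$ yields $\Var f=1+O^*(m^{-1/2})$.

For (ii), take $a=c-b$, where $b$ is supported on $S$ and $b^TG=\E[c^TG\mid G_S]$. Then $a^T\Sigma a=\Var(c^TG\mid G_S)\le1$, and $b^Tq$ depends only on the blocks in $S$. So $\Err_f(V_S)\le\E(a^Tq)^2$, as required.

\paragraph{Part (iii).}
Put $\tau_i:=\tr(P_iP_V)/m$. Then $\sum_i\tau_i=\dim V/m$, which bounds $|S|$. Let $u\in\R^n$ vanish on $S$ and satisfy $|u|\le|c|$. Define
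$$
\Gamma:=\sum_{i\notin S}\frac{u_i}{1-\tau_i}P_i,\qquad\xi(x):=\frac{P_V^\perp\Gamma x}{\sqrt{2m}} .
$$
This field takes its values in $V^\perp$. By Lemma \ref{lem:ibp}, $\delta\xi$ is orthogonal to $\bar f:=\E[f\mid P_VX]$. Expanding $\|f-\bar f-\delta\xi\|_2^2\ge0$ and using \eqref{eq:boch}, we get
\begin{equation}\label{eq:CR}
\Err_f(V)\ge2\,\E[\xi\cdot\nabla f]-\E[\xi^T\nabla^2U\xi]-\tr\big((D\xi)^2\big).
\end{equation}

We evaluate the three terms. Since $\tr(P_iP_V^\perp\Gamma)=mu_i$ for every $i$, formula \eqref{eq:quad} gives
$$
\xi\cdot\nabla q_i=x^TP_iP_V^\perp\Gamma x/m=u_i+O_2^*(m^{-1/2}).
$$
The same estimate holds for $\xi\cdot\nabla h_i$, by \eqref{eq:small} and the boundedness of $\beta_i$. Next, put
$$
s:=\frac{\|P_V^\perp\Gamma\|_F^2}{2m}=\frac12\sum_{i\notin S}\frac{u_i^2}{1-\tau_i}\le\frac{|u|^2}{2(1-\eta)} .
$$
Then $\E|\xi|^2=s+O^*(m^{-1/2})$ by \eqref{eq:quad}, and $\tr((D\xi)^2)=\|P_V^\perp\Gamma P_V^\perp\|_F^2/(2m)\le s$.

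Inserting these estimates and \eqref{eq:hess} into \eqref{eq:CR} yields
$$
\Err_f(V)\ge2c^Tu-2s-u^TQu-O^*(m^{-1/4})\ge2c^Tu-\frac{u^T\Sigma^{-1}u}{1-\eta}-O^*(m^{-1/4}).
$$
For Gaussian vectors,
\begin{equation}\label{eq:cond}
\Var(c^TG\mid G_S)=\max_{u_S=0}\big\{2c^Tu-u^T\Sigma^{-1}u\big\}.
\end{equation}
The maximizer has norm at most $|c|$, because $\Sigma^{-1}\succeq I$. Take for $u$ this maximizer multiplied by $1-\eta$. For large $C_1$, all the remainders above are at most $\eps$. \hfill$\square$

\section{Proof of Theorem \ref{th:hard}}\label{app:hard}

\paragraph{Label cover.}
We use the following consequence of the PCP theorem and parallel repetition \cite{Feige,Raz}. There is $c_0\in(0,1]$ such that, for each $t\ge1$, a 3SAT formula of size $n_0$ can be turned in time $n_0^{O(t)}$ into:
\begin{itemize}
\item a bipartite graph with edge set $E$ and $p$ vertices on each side, regular of degree $\Delta=15^t$;
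\item a map $\pi_e:\{1,\dots,7^t\}\to\{1,\dots,2^t\}$ for each edge $e$.
\end{itemize}
Labels $a_v$ on the left and $b_w$ on the right satisfy the edge $e=(v,w)$ if $\pi_e(a_v)=b_w$. For a satisfiable formula, some labelling satisfies all edges. Otherwise, none satisfies more than a fraction $2^{-c_0t}$.

The instance in \cite{Feige} has degrees $3^t$ and $5^t$. The balanced form is obtained by taking $3^t$ copies of each left vertex and $5^t$ copies of each right vertex, and joining all copies of adjacent vertices. By averaging, this does not change the optimal fraction.

Put $\sigma_0:=9\sigma$, and let $t$ be the least integer with $2^{c_0t}\ge\sigma_0^{10}$. Then $2^{27t}\le\sigma^{C_0}$ for an absolute $C_0$. Let $\nu:=1/\lfloor(2^{-27t}\kappa)^{1/2}\rfloor$, so that $2^{27t}/\kappa\le\nu^2\le4\cdot2^{27t}/\kappa$ and $\nu\le1$.

\paragraph{The Gaussian model.}
Take independent centred Gaussian variables $\zeta_e$, $\omega_{e,b}$, $z_{v,a}$, $z_{w,b}$, with standard deviations $1$, $2^t$, $1$, $1$. Define
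$$
y_{v,a}:=\sum_{e\ni v}\big(\zeta_e-\omega_{e,\pi_e(a)}\big)+\nu z_{v,a},\qquad y_{w,b}:=\sum_{e\ni w}\omega_{e,b}+\nu z_{w,b}.
$$
Let $G^0:=(\zeta,\omega,y)\in\R^n$, with covariance $\Sigma_0$. The target is $F:=\sum_e\zeta_e$, of variance $|E|=\Delta p$.

The matrix that maps $(\zeta,\omega)$ to $y-\nu z$ has absolute row sums at most $2\Delta$ and absolute column sums at most $7^t+1$. So its norm is at most $2\cdot11^t$. It follows that
$$
\frac{\nu^2}{9\cdot121^t}\,I\preceq\Sigma_0\preceq9\cdot484^t\,I .
$$
Let $\Sigma:=\Sigma_0/(9\cdot484^t)$. Then $Q:=\Sigma^{-1}-I$ is rational, and $0\preceq Q\preceq KI$ with $K:=2^{23t}\nu^{-2}$. Note that $11K\le\kappa$.

Apply Theorem \ref{th:embed} with $\eps:=\nu^2/\Delta$, with the smallest admissible $m$, and with $c$ proportional to the indicator of the coordinates $\zeta_e$. Divide the inputs by $\sqrt2$, so that $I\preceq\nabla^2U\preceq\kappa I$. Up to an affine change of the output, which does not affect relative errors, $f$ is a sum of squares of inputs. Put $k:=2pm$. The construction takes time $n_0^{O(t)}\kappa^{O(1)}$.

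\paragraph{Satisfiable formulas.}
For a labelling that satisfies every edge, the variables $\omega_{e,b}$ cancel in the sum $\sum_vy_{v,a_v}+\sum_wy_{w,b_w}$. This sum equals $F$ plus a noise of variance $2p\nu^2$. By Theorem \ref{th:embed}(i)--(ii), the corresponding $2p$ blocks have relative error at most
$$
\frac{2\nu^2/\Delta+\eps}{1-\eps}\le\frac{\nu^2}4\le\frac{\sigma^{C_0}}\kappa .
$$

\paragraph{The test.}
Let $\dim V\le\sigma k$. Form the set $S$ of Theorem \ref{th:embed}(iii) with $\eta=1/\sigma_0$, so that $|S|\le2p\sigma_0^2$. For a vertex $v$ on either side, let $S_v$ be the set of labels $a$ with $y_{v,a}\in S$.

Call an edge $e=(v,w)$ \emph{exposed} if $S$ contains $\zeta_e$ or some $\omega_{e,b}$, or if $\pi_e(S_v)\cap S_w\ne\emptyset$. The test accepts when the fraction of exposed edges exceeds $5/\sigma_0$. It runs in polynomial time.

\paragraph{A rejected subspace has large error.}
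Let $E'$ be the set of unexposed edges, and suppose that $|E'|\ge(1-5/\sigma_0)|E|$. Define a vector $u$ in the space of $G^0$ as follows. For $e=(v,w)\in E'$, set $\zeta_e=1$, and set $\omega_{e,b}=1$ for $b\in\pi_e(S_v)$. Set all other $\zeta_e$ and $\omega_{e,b}$ to zero, and compute $y$ with $z=0$.

This vector vanishes on $S$. For the coordinates $\zeta_e$ and $\omega_{e,b}$ this holds by the definition of $E'$. If $a\in S_v$, each edge of $E'$ at $v$ contributes $1-1=0$ to $y_{v,a}$. If $b\in S_w$, each edge $(v,w)\in E'$ has $b\notin\pi_e(S_v)$, so it contributes $0$ to $y_{w,b}$.

At $u$, the target $F$ equals $|E'|$, and
$$
u^T\Sigma_0^{-1}u=\sum_e\zeta_e^2+4^{-t}\sum_{e,b}\omega_{e,b}^2\le(1+2^{-t})|E'| .
$$
Using the best multiple of $u$ in \eqref{eq:cond} gives $\Var(F\mid G^0_S)\ge|E'|/(1+2^{-t})$. Both $2^{-t}$ and $\eps$ are at most $1/\sigma_0$. By Theorem \ref{th:embed}(i) and (iii),
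$$
\frac{\Err_f(V)}{\Var f}\ge\frac{(1-1/\sigma_0)^2(1-5/\sigma_0)-\eps}{1+\eps}\ge1-\frac9{\sigma_0}=1-\frac1\sigma .
$$

\paragraph{Unsatisfiable formulas.}
We show that the test always rejects, by counting three kinds of exposed edges.
\begin{itemize}
\item At most $|S|$ edges are exposed through $\zeta$ or $\omega$. They form a fraction at most $2\sigma_0^2/\Delta\le2/\sigma_0$.
\item At most $2p/\sigma_0$ vertices have $|S_v|>\sigma_0^3$. Their edges form a fraction at most $2/\sigma_0$.
\item Give each vertex with $S_v\neq\emptyset$ a uniformly random label from $S_v$. Every remaining exposed edge is satisfied with probability at least $\sigma_0^{-6}$. So these edges form a fraction at most $\sigma_0^6\,2^{-c_0t}\le1/\sigma_0$.
\end{itemize}
The total is at most $5/\sigma_0$, so the test rejects. With the previous paragraph, this proves (ii) and the statement about the test. \hfill$\square$

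\end{document}
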